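\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{The Distortion of Correlated Gaussian Sources over a\\
Multi-Antenna Gaussian MAC Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two senders observe the components of a memoryless bivariate Gaussian source
and communicate with one receiver over a multi-antenna Gaussian multiple access
channel (MAC), under power constraints and squared-error distortion. For every
fixed correlation coefficient $0<|\rho|<1$, we prove that no algorithm
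approximates the least achievable distortion on all such channels to within a
certain factor greater than one. The factor depends only on $\rho$. The number
of antennas and the number of source symbols per channel use are unbounded, but
their ratio is fixed. The result persists if the senders share a Gaussian common
part whose correlation with the two components is small enough. Without a common
part, the remaining cases $\rho\in\{0,\pm1\}$ are computable. For the sources
covered by the negative result, we also show that every finite-letter extension
of hybrid coding misses the optimum by a fixed factor on some channel. The proof
is a reduction from $\mathrm{MIP}^*=\mathrm{RE}$.
\end{abstract}

\section{Introduction}

Cover, El Gamal and Salehi \cite{CES} observed that two senders can use the
correlation of their sources to cooperate on a MAC. Dueck \cite{Dueck} showed
that their sufficient condition for lossless transmission is not necessary. For
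lossy transmission, Lapidoth and Tinguely \cite{LT} studied a bivariate Gaussian
source on the scalar Gaussian MAC. They proved that uncoded transmission is
optimal at low signal-to-noise ratio (SNR), and they found the high-SNR
asymptotics. Minero, Lim and Kim \cite{MLK} placed these schemes in the framework
of hybrid coding, and Yu, Li and Chen \cite{YLC} extended that framework to
sources with a common part.

The known converses limit the cooperation between the senders. Some use maximal
correlation \cite{LT,KU}. Others condition on a variable that makes the sources
independent \cite{LW,GGY}, and \cite{YLC} combines the two methods. Tian
\emph{et al.} \cite{TCDS} found further Gaussian settings in which uncoded
transmission is optimal. In general the inner and outer bounds do not meet. The
Gaussian case is a natural place to look for a complete answer, because both of
its halves are solved: the rate region of the source is known \cite{WTV}, and so
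is the capacity region of the channel, for any number of antennas \cite{EK}.

We show that, once several antennas are allowed, the joint problem has no
computable answer. The source is the scalar pair of \cite{LT} with any fixed
correlation $0<|\rho|<1$. It may also have a sufficiently weak common part, as in
\cite[Sec.~IV]{YLC}. The channel has $3m$ antennas at each sender and $6m$ at the
receiver, and carries $m$ source pairs per use. The power per source symbol and
the target distortion $D$ are fixed. Deciding whether the least distortion is at
most $D$ or at least $(1+\gamma)D$ is then as hard as the halting problem, where
$\gamma>0$ depends only on $\rho$. Hence computable inner and outer bounds can
never be brought arbitrarily close on all these channels.

The closest earlier work is that of Wydaeghe \cite{Wyd}. He used the theorem
$\mathrm{MIP}^*=\mathrm{RE}$ of Ji \emph{et al.} \cite{JNVWY} to prove that the
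capacities of Gaussian relay and interference networks are uncomputable, and he
also reviews related results for discrete channels. We take from him the idea of
letting signal subspaces represent the measurements of a game, and we use his
four-answer form of that theorem. His networks have many relays or many users,
and separate receivers enforce the separate constraints. Here there are two
senders and one receiver, and the channel capacity is computable. The constraints
must therefore come from the correlation of the sources.

Section II states the problem and the two external results on which the reduction
rests. Section III presents the main results and their special cases. Section IV
constructs the channel and gives a coding scheme and an outer bound for it.
Section V concludes, and the appendices prove the two main lemmas.

\section{Problem Formulation and Preliminaries}

Logarithms are natural. For matrices, $\|\cdot\|$ is the Frobenius norm and
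$\|\cdot\|_{\op}$ is the operator norm. An \emph{isometry} is a real matrix $W$
with $W^\top W=I$. When a matrix $A$ is applied to a block of $n$ channel uses, we
write $A$ for $A\otimes I_n$.

Let $(S_0,S_1',S_2')$ be centered and jointly Gaussian, with unit variances and
correlations $\rho_{01},\rho_{02},\rho_{12}$, where $|\rho_{0k}|<1$. Sender
$k=1,2$ observes i.i.d.\ copies of $S_k=(S_0,S_k')$, so $S_0$ is a common part.
Write
\[
S_k'=\rho_{0k}S_0+\sigma_kU_k,\qquad \sigma_k=\sqrt{1-\rho_{0k}^2},\qquad
\rho=\E[U_1U_2]=\frac{\rho_{12}-\rho_{01}\rho_{02}}{\sigma_1\sigma_2}.
\]
The standard Gaussian variables $U_1,U_2$ are independent of $S_0$. The source
\emph{without common part} is obtained by deleting $S_0$ and putting $S_k'=U_k$.

The channel is
\[
Y=H_1X_1+H_2X_2+Z,\qquad Z\sim\mathcal N(0,I),
\]
with real matrices $H_1,H_2$. It carries $m$ source symbols per use. Throughout,
$N=mn$.

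\begin{defn}
An $n$-length code with power $P$ consists of encoders $S_k^N\mapsto X_k^n$ with
$\E|X_k^n|^2\le NP$ and a decoder $Y^n\mapsto(\hat S_1^N,\hat S_2^N)$. Its
distortions are $D_k=N^{-1}\E|S_k'^N-\hat S_k^N|^2$. The \emph{least distortion}
$D^*(P)$ is the infimum of $\max\{D_1,D_2\}$ over all codes of all lengths.
\end{defn}

\begin{defn}
An \emph{$n$-letter hybrid scheme} is a choice of variables in the inner bound
\cite[Thm.~1]{YLC}, applied to $N$ source symbols and $n$ channel uses. It has
auxiliary variables, not necessarily Gaussian, with law
$p_{V_0|S_0^N}\,p_{V_1|S_1^N,V_0}\,p_{V_2|S_2^N,V_0}$. The input $X_k^n$ is a
function of $(V_0,V_k,S_k^N)$, and the reconstructions are functions of
$(V_0,V_1,V_2,Y^n)$. Power and distortion are defined as above. Of the four
inequalities required in \cite{YLC}, we use only
\begin{equation}\label{eq:hyb}
I(V_1V_2;S_1^NS_2^N|V_0)<I(V_1V_2;Y^n|V_0).
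\end{equation}
\end{defn}

\begin{defn}
A \emph{game} is a nonempty finite list of tests. Each test has two questions
$x,y$ and a set of rejected answer pairs $(a,b)\in\{1,2,3,4\}^2$. An
$n$-dimensional \emph{strategy} assigns to each question $x$ four orthogonal
projections $\Pi^x_a$ on $\R^n$ that sum to $I$. Its \emph{loss} is the average
over the tests of
\[
\frac1n\sum_{(a,b)\text{ rejected}}\tr(\Pi_a^x\Pi_b^y).
\]
A strategy is \emph{perfect} if its loss is zero. A dimension $n$ is
\emph{losing} if every $n$-dimensional strategy has loss at least $10^{-4}$.
\end{defn}

\begin{lem}[{\cite[Lem.~6]{Wyd}}, from \cite{JNVWY}]\label{lem:mip}
There is an algorithm that turns a Turing machine into a game. If the machine
halts, the game has a perfect strategy. Otherwise every dimension is losing.
\end{lem}

The next lemma is the spectral form of Kassabov's theorem that the symmetric
groups have expanding Cayley graphs of bounded degree.

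\begin{lem}[\cite{Kas}]\label{lem:kas}
There are absolute integers $s$ and $c_0$ with the following property. Every
symmetric group has elements $\pi_1,\dots,\pi_s$ such that, in every orthogonal
representation of the group, each vector $v$ and its group average $\bar v$
satisfy $|v-\bar v|^2\le c_0\sum_i|\pi_iv-v|^2$.
\end{lem}

It is enough to check this inequality in the regular representation. Suitable
elements can therefore be found by exhaustive search.

\section{Main Results}

\begin{thm}\label{thm:main}
Fix a real $\rho$ with $0<|\rho|<1$. There are positive rationals $P,D,\nu$ and
$\gamma<1$, and an algorithm, all depending only on $\rho$, with the following
property. The algorithm turns a Turing machine into an integer $m$ and rational
$6m\times3m$ matrices $H_1,H_2$. Consider any source with this value of $\rho$
that either has no common part or has $|\rho_{01}|,|\rho_{02}|\le\nu$.
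\begin{enumerate}
\item If the machine halts, then $D^*(P)\le D$.
\item If it does not halt, then $D^*((1+\gamma)P)\ge(1+\gamma)D$.
\end{enumerate}
\end{thm}

\begin{rem}
The singular values of $[H_1\ H_2]$ lie in a compact subinterval of $(0,\infty)$
that depends only on $\rho$. Thus the gains and the condition number stay bounded
as the machine varies.
\end{rem}

\begin{thm}\label{thm:letters}
In the setting of Theorem~\ref{thm:main}, let $\ell:\mathbb N\to\mathbb N$ be any
computable function. On one of the channels produced by the algorithm,
$D^*(P)\le D$, while every $n$-letter hybrid scheme with $n\le\ell(m)$ and power
$(1+\gamma)P$ has $\max\{D_1,D_2\}\ge(1+\gamma)D$.
\end{thm}

Both theorems are proved in Section~\ref{sec:proofs}. The channel has a weak
analog part and two strong digital links. To first order in the SNR of the analog
part, the senders want their inputs to be as correlated as possible. This forces
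both to apply nearly the same linear map to their source blocks. That map has
only $N$ columns in a space of dimension $2N$, so the senders have to choose a
subspace. The second-order term of the mutual information tests quadratic
equations on this subspace, and these equations describe a perfect strategy. The
digital links convert any loss of information into a loss in distortion.

\subsection{Special Cases}

In this subsection there is no common part. The arguments are standard, and they
show where the negative result ends.

\begin{itemize}
\item \emph{Approximation within a larger constant.}
Let $D_{\rm sep}(P)$ be the least distortion obtained by compressing each source
by itself and using a MAC code. It is computable from the capacity region
\cite{EK}. For $|\rho|<1$,
\begin{equation}\label{eq:sep}
(1-\rho^2)D_{\rm sep}(2P)\le D^*(P)\le D_{\rm sep}(P).
\end{equation}
To see the first inequality, take a code with $D_1,D_2\le d$, and put
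$r=\max\{0,\frac m2\log\frac{1-\rho^2}{d}\}$. Then $I(S_1^N;Y^n|S_2^N)$ and
$I(S_2^N;Y^n|S_1^N)$ are at least $nr$, and $I(S_1^NS_2^N;Y^n)\ge2nr$. Let $Q_k$
be the time-averaged covariance of $H_kX_k$. The three informations are at most
$\frac n2\log\det(I+Q)$, with $Q=Q_1$, $Q_2$ and $2Q_1+2Q_2$ respectively. Hence
$(r,r)$ lies in the capacity region at power $2P$.

\item \emph{Independent sources.}
If $\rho=0$, the inputs are independent and $Q_1+Q_2$ can replace $2Q_1+2Q_2$.
Thus $D^*=D_{\rm sep}$.

\item \emph{Fully correlated sources.}
If $|\rho|=1$, the senders act as one transmitter. Then $D^*=e^{-2C/m}$, where $C$
is the cooperative capacity under the two power constraints.
\end{itemize}

\begin{cor}
Fix a source without common part. Its least distortion can be computed to any
prescribed accuracy from $m$ and rational $H_1,H_2,P$ if and only if
$\rho\in\{0,\pm1\}$. For every other $\rho$, no algorithm approximates it to within
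a factor $1+\gamma/3$.
\end{cor}

\begin{IEEEproof}
The computable cases were just treated. Since $(1+\gamma/3)^2<1+\gamma$, such an
approximation would distinguish the two cases of Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Quadratic Gaussian Communication}

Changing the sign of $S_2'$ if necessary, we assume from now on that $0<\rho<1$.

\subsection{The Channel}

We first express a game by three matrices. For symmetric $2m\times2m$ matrices
$T,F$ and an isometry $W\in\R^{2N\times N}$, put
\[
R=2WW^\top-I,\qquad \mathcal E(W)=\|W^\top FW\|^2+\|RT+TR\|^2.
\]

\begin{lem}\label{lem:matrix}
There are absolute rationals $\theta,\eta\in(0,1]$ and an algorithm with the
following property. From a game it computes $m$ and rational symmetric
$2m\times2m$ matrices $T,F,J$ of operator norm at most one, with
$\tr T^2=2m\theta$, such that:
\begin{enumerate}
\item If there is a perfect $n$-dimensional strategy, then some isometry
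$W\in\R^{2N\times N}$ has $\mathcal E(W)=0$ and $\tr W^\top JW=0$.
\item If $n$ is losing, then every isometry $W\in\R^{2N\times N}$ with
$\mathcal E(W)\le\eta N$ has $\tr W^\top JW\le-\eta N$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:matrix}. Expanding the square gives, for every
isometry $W$,
\begin{equation}\label{eq:anti}
\tr W^\top T^2W-\|W^\top TW\|^2=N\theta-\tfrac18\|RT+TR\|^2.
\end{equation}

The channel has parameters $\beta\in(0,1]$, $\delta\in(0,\frac18]$,
$\varepsilon\in(0,\frac1{100}]$ and $h>1$. Define
\[
A_1=\tfrac14(3I+\delta F)+\delta T,\quad A_2=\tfrac14(3I+\delta F)-\delta T,\quad
B=\tfrac14(I-\delta F),\quad G=\begin{pmatrix}A_1&B\\B&A_2\end{pmatrix}.
\]
For $\xi=(\xi_1,\xi_2)$ and $\xi_\pm=(\xi_1\pm\xi_2)/\sqrt2$, we have
\begin{equation}\label{eq:pm}
\xi^\top G\xi=|\xi_+|^2+\tfrac12\xi_-^\top(I+\delta F)\xi_-+2\delta\,\xi_+^\top T\xi_-.
\end{equation}
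With $w_1=(1+\rho)^2$, $w_2=(1-\rho)^2/4$ and $w_3=2(1-\rho^2)$, define also
\[
M=2w_1I+2w_2(I+\delta F)+\delta^2(w_3T^2+\beta J),\qquad
C_k=\varepsilon(A_k+\rho B)-\tfrac14\varepsilon^2M.
\]
The ranges of the parameters give
\begin{equation}\label{eq:norms}
\tfrac14I\preceq G\preceq2I,\qquad B\succeq\tfrac15I,\qquad \|M\|_{\op}\le10,\qquad
\tfrac15\varepsilon I\preceq C_k\preceq2\varepsilon I.
\end{equation}

Write the input of sender $k$ as $X_k=(C_k^{1/2}\xi_k,\,X_k^{\rm d})$, with
$\xi_k\in\R^{2m}$ and $X_k^{\rm d}\in\R^m$. The output consists of
\begin{equation}\label{eq:channel}
Y^{\rm a}=\sqrt\varepsilon\,G^{1/2}\xi+Z^{\rm a},\qquad
Y_k^{\rm d}=\sqrt h\,X_k^{\rm d}+Z_k^{\rm d},\quad k=1,2,
\end{equation}
with independent standard Gaussian noises. This is a Gaussian MAC with $3m$
antennas at each sender and $6m$ at the receiver. Its gains will be made rational
in Section~\ref{sec:proofs}.

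The scheme below sends information $I_0$ per source symbol through the analog
part, at power $p$ for each sender, where
\begin{align}
2I_0&=\log\bigl(1+\varepsilon(1+\rho)\bigr)+\log\bigl(1+\tfrac12\varepsilon(1-\rho)\bigr),\label{eq:I0}\\
p&=\tfrac14\varepsilon(3+\rho)-\tfrac14\varepsilon^2\bigl(2w_1+2w_2+w_3\delta^2\theta\bigr)\in(0,1).\label{eq:p}
\end{align}
In a losing dimension, every pair of encoders falls short of this trade-off by a
fixed amount.

\begin{lem}\label{lem:analog}
There are rational $\beta,\delta,\varepsilon$ in the stated ranges and a rational
$g\in(0,1]$, depending only on $\rho$, with the following property. Let $n$ be
losing. Let $\xi_1,\xi_2\in\R^{2N}$ have finite second moments and satisfy the
Markov chain $\xi_1\to U_1^N\to U_2^N\to\xi_2$. Then, over $n$ uses of the analog
part,
\begin{equation}\label{eq:analog}
2I(\xi;Y^{\rm a})-\sum_{k=1}^2\E\,\xi_k^\top C_k\xi_k\le N(2I_0-2p-g).
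\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:analog}. We fix these constants and put
\[
\gamma=\frac g{100},\qquad P_0=p+1-\frac1h\le2,\qquad
D_0=\frac{\sqrt{1-\rho^2}\,e^{-I_0}}h.
\]

\subsection{Hybrid Coding Scheme}

\begin{thm}\label{thm:inner}
There are rationals $h>1$ and $\nu>0$, depending only on $\rho$, with the following
property. If the game has a perfect strategy and $|\rho_{01}|,|\rho_{02}|\le\nu$,
then $D^*(P_0)\le(1+\gamma)D_0$ on the channel \eqref{eq:channel}. The encoders do
not use $S_0$.
\end{thm}

\begin{IEEEproof}
Take $W$ from Lemma~\ref{lem:matrix}, part 1. On each block of $n$ channel uses,
sender $k$ sends $\xi_k=WS_k'^N$. Since $RW=W$ and $RT+TR=0$, we have
$W^\top TW=0$. Hence $\tr W^\top T^2W=N\theta$ by \eqref{eq:anti}. Also
$W^\top FW=0$ and $\tr W^\top JW=0$. Each sender therefore spends the energy
$\tr W^\top C_kW=Np$ on the analog part.

Put $S_\pm'=(S_1'\pm S_2')/\sqrt2$. By \eqref{eq:pm}, these inputs satisfy
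$\xi^\top G\xi=|S_+'^N|^2+\frac12|S_-'^N|^2$. After an orthogonal transformation of
$Y^{\rm a}$, the receiver thus has, for each source symbol, the memoryless
observation
\[
\tilde Y=\bigl(\sqrt\varepsilon\,S_+'+Z_+,\ \sqrt{\varepsilon/2}\,S_-'+Z_-\bigr).
\]
Let $\Sigma$ be the covariance of $(S_1',S_2')$ given $\tilde Y$. It is a continuous
function of $\rho_{12}$, and $\det\Sigma=(1-\rho^2)e^{-2I_0}$ when $\rho_{12}=\rho$.
Choose $\nu$ so small that $\det\Sigma\le(1+\gamma)(1-\rho^2)e^{-2I_0}$.

The remaining power $1-1/h$ gives each sender a digital link of capacity
$\frac12\log h$ per source symbol. On these links we use Berger--Tung coding with
side information $\tilde Y$ at the decoder \cite{Gas}, in its usual Gaussian form
\cite{Ooh,EK}. The test channels are $V_k=S_k'+\sqrt d\,Z_k'$, with independent
standard Gaussian $Z_k'$ and $d=(1+\gamma)D_0$. This coding theorem gives distortion
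at most $d$ on both sources, provided that the two rates exceed
$I(S_1';V_1|V_2\tilde Y)$ and $I(S_2';V_2|V_1\tilde Y)$ and their sum exceeds
\[
I(S_1'S_2';V_1V_2|\tilde Y)=\tfrac12\log\det(I+\Sigma/d).
\]
The two individual bounds are equal by symmetry, and they add up to at most the
sum bound. It is therefore enough that $\det(I+\Sigma/d)<h^2$. Now
\[
\det(I+\Sigma/d)=1+\frac{\tr\Sigma}d+\frac{\det\Sigma}{d^2}\le O(h)+\frac{h^2}{1+\gamma},
\]
where the implied constant depends only on $\rho$. A large enough $h$ meets the
requirement.
\end{IEEEproof}

\subsection{Outer Bound}

\begin{thm}\label{thm:outer}
Let $n$ be losing. On the channel \eqref{eq:channel}, every $n$-length code and
every $n$-letter hybrid scheme with power $P'$ satisfies
\[
D_1D_2\ge\sigma_1^2\sigma_2^2\,D_0^2\,e^{\,g-2(P'-P_0)}.
\]
The same holds on any degraded version of this channel.
\end{thm}

\begin{IEEEproof}
As in \cite{YLC}, we condition on the common part. We omit block lengths, and write
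$S$, $\hat S$, $X$ for the pairs of sources, reconstructions and inputs. We claim
that
\begin{equation}\label{eq:dp}
I(S;\hat S|S_0)\le I(X;Y|S_0V_0).
\end{equation}
For a code, take $V_0$ constant and use data processing. For a hybrid scheme, add
$I(S;Y|V_0V_1V_2)$ to both sides of \eqref{eq:hyb} to get
\[
I(S;V_1V_2Y|V_0)\le I(SV_1V_2;Y|V_0)=I(XS_0;Y|V_0).
\]
These quantities are finite by the power constraint. Subtract
$I(S_0;V_1V_2Y|V_0)$ on the left, and subtract $I(S_0;Y|V_0)$, which is no larger,
on the right. This gives $I(S;V_1V_2Y|S_0V_0)\le I(X;Y|S_0V_0)$. Since
$V_0\to S_0\to S$, inequality \eqref{eq:dp} follows. Degrading the channel can only
reduce its right side, so we may bound that side on \eqref{eq:channel}.

Given $(S_0,V_0)$, the pair $(U_1^N,U_2^N)$ keeps its law, and
$\xi_1\to U_1^N\to U_2^N\to\xi_2$. So Lemma~\ref{lem:analog} applies conditionally.
A digital coordinate with second moment $u$ carries information at most
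$\frac12\log(1+hu)$, and concavity gives
\[
\log(1+hu)\le\log h+u-(1-1/h).
\]
The parts of the channel have independent noises, so we may add these bounds. The
total energy is at most $2NP'$, and we obtain
\[
2I(X;Y|S_0V_0)\le N\bigl(2I_0+2\log h-g+2(P'-P_0)\bigr).
\]
On the other hand, the maximum-entropy bound on the reconstruction errors gives
\[
2I(S;\hat S|S_0)\ge N\log\frac{\sigma_1^2\sigma_2^2(1-\rho^2)}{D_1D_2}.
\]
Combining the last two inequalities with \eqref{eq:dp} proves the theorem.
\end{IEEEproof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:letters}}\label{sec:proofs}

Take $h$ and $\nu$ from Theorem~\ref{thm:inner}, and reduce $\nu$ so that
$\sigma_1^2\sigma_2^2\ge e^{-\gamma}$. Fix rationals
\[
P\in[P_0,(1+\gamma)P_0],\qquad D\in[(1+\gamma)D_0,(1+\gamma)^2D_0].
\]
Theorems \ref{thm:inner} and \ref{thm:outer} also cover the source without common
part: put $\rho_{01}=\rho_{02}=0$ and let the encoders ignore $S_0$.

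Given a machine, compute its game and then $T,F,J$. Let $H_*$ be the square matrix
of the channel \eqref{eq:channel}. By \eqref{eq:norms}, the eigenvalues of
$H_*^\top H_*$ lie in $[\frac18,\max\{10,h\}]$. The only parameter that may be
irrational is $\rho$, which enters through $C_1$ and $C_2$. This dependence is
continuous in operator norm, uniformly over all games. One fixed rational
approximation of $\rho$ therefore suffices to compute a rational square matrix
$H=[H_1\ H_2]$ with
\[
H_*^\top H_*\preceq H^\top H\preceq(1+\gamma)H_*^\top H_*.
\]
The first inequality says that $H_*$ equals a contraction times $H$. So the channel
$H_*$ is a degraded version of $H$. In the same way, $H$ is a degraded version of
$\sqrt{1+\gamma}\,H_*$.

If the machine halts, Theorem~\ref{thm:inner} gives $D^*(P)\le D$ on $H$.

Next let $n$ be losing, and consider an $n$-length code or $n$-letter hybrid scheme
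on $H$ with power $(1+\gamma)P$. After scaling the inputs by $\sqrt{1+\gamma}$,
Theorem~\ref{thm:outer} applies with $P'=(1+\gamma)^3P_0$. Here
$2(P'-P_0)\le13\gamma$, so $D_1D_2\ge e^{86\gamma}D_0^2$. Hence
\begin{equation}\label{eq:gap}
\max\{D_1,D_2\}\ge(1+\gamma)^3D_0\ge(1+\gamma)D.
\end{equation}
If the machine does not halt, every $n$ is losing. This proves
Theorem~\ref{thm:main}.

Whether a given $n$ is losing is a first-order statement about real numbers, so it
is decidable by Tarski's theorem. If every halting machine had a dimension
$n\le\ell(m)$ that is not losing, we could decide the halting problem. Hence, for
some halting machine, all $n\le\ell(m)$ are losing. Applying \eqref{eq:gap} to its
channel proves Theorem~\ref{thm:letters}.\hfill$\blacksquare$

\section{Concluding Remarks}

For a bivariate Gaussian source with $0<|\rho|<1$ on multi-antenna Gaussian MACs,
\eqref{eq:sep} determines the least distortion up to constant factors in power and
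distortion. Theorem~\ref{thm:main} shows that no computable formula can bring both
factors arbitrarily close to one. Maximal correlation bounds how strongly the
senders can correlate one pair of inputs. But only $N$ linearly independent
functions of the source block attain that bound, and the best way to place them in
the channel cannot be computed.

We have not estimated $\gamma$, and the proof gives a very small value. The
reduction needs an unbounded number of antennas, so it does not settle the scalar
channel of \cite{LT,YLC} or any other fixed number of antennas. It also leaves open
sources with a strongly correlated common part, and sources that are conditionally
independent given their common part.

\appendices

\section{Proof of Lemma \ref{lem:matrix}}\label{app:matrix}

The proof uses three known devices. Expanders make the copies of a question agree,
as in \cite{PY}. Expanding generators force a matrix to commute approximately with
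a whole group, as in \cite{Har}. Approximate measurements are rounded to exact
ones, as in \cite{KPS}.

\subsection{Construction}

A \emph{port} is a pair $(t,i)$, where $t$ is a test and $i\in\{1,2\}$. Number the
ports by $\mathbb Z_r$, so that $r\ge2$. Let $x(\omega)$ be the question at port
$\omega$, and put $d=r^2$. We define matrices on $\R^d=\R^r\otimes\R^r$, whose first
factor is indexed by the ports. Let
\[
\Lambda_{ab}=\Lambda_{ab}'\otimes I_r,\qquad
\Lambda_{ab}'=\sum_{t\text{ rejects }(a,b)}e_{(t,1)}e_{(t,2)}^\top.
\]
Let $\mathcal P$ be the following list of $2s+1$ permutation matrices.
\begin{itemize}
\item The matrices $I_r\otimes\pi_i$, where $\pi_1,\dots,\pi_s$ come from
Lemma~\ref{lem:kas} for the symmetric group on $r$ points.
\item The matrix $\sum_\omega e_\omega e_\omega^\top\otimes\mathsf C^\omega$, where
$\mathsf C$ is the cyclic shift on $\R^r$.
\item The matrices $\pi_i'\otimes I_r$ for $1\le i\le s$. On the set of ports that
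carry any one question, $\pi_i'$ acts as the $i$th element from
Lemma~\ref{lem:kas} for the symmetric group of that set.
\end{itemize}

For unknown orthogonal matrices $O_1,\dots,O_4$ on $\R^d\otimes\R^n$, put
$K_a=(I+O_a)/2$ and consider the equations
\begin{equation}\label{eq:system}
K_aK_b^\top=0\ \ (a\ne b),\qquad K_a\Lambda_{ab}K_b^\top=0\ \ (\text{all }a,b),\qquad
O_a\Xi O_a^\top=\Xi\ \ (\Xi\in\mathcal P).
\end{equation}
Each has the form
\begin{equation}\label{eq:form}
[I\ \ O_i]\,\Phi\,[I\ \ O_j]^\top=0,
\end{equation}
with a rational $2d\times2d$ matrix $\Phi$ of operator norm at most one. For the
first two kinds,
$\Phi=\frac14\left(\begin{smallmatrix}\Lambda&\Lambda\\\Lambda&\Lambda\end{smallmatrix}\right)$
with $\Lambda=I$ or $\Lambda_{ab}$. For the third, $\Phi=\diag(-\Xi,\Xi)$. The
equation $O_i=O_j$ also has this form, with $\Phi=\diag(-I,I)$.

Rewrite each equation of \eqref{eq:system} in two new unknowns, and add the two
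equations that identify them with the original ones. There are now $\kappa$ unknowns
$O_1,\dots,O_\kappa$, where $\kappa$ is an absolute constant. Every equation has
$i\ne j$, and each pair $\{i,j\}$ occurs in at most one equation.

Put $m=\kappa d$ and split $\R^{2m}$ into $\kappa$ blocks $\R^d\oplus\R^d$. For each
equation \eqref{eq:form}, let $F$ have the block $\Phi/\kappa$ in position $(i,j)$ and
$\Phi^\top/\kappa$ in position $(j,i)$. Its other blocks are zero. Let
\[
T=\bigoplus_{j=1}^\kappa\frac j\kappa\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad
J=\Biggl[\,\bigoplus_{a=1}^4\frac14\begin{pmatrix}I&2I\\2I&I\end{pmatrix}\Biggr]\oplus0.
\]
All three matrices have operator norm at most one, and
$\theta=\kappa^{-3}\sum_jj^2$.

Any orthogonal $O_1,\dots,O_\kappa$ define an isometry and a reflection
\begin{equation}\label{eq:W}
W=\bigoplus_j\frac1{\sqrt2}[I\ \ O_j]^\top,\qquad
R=\bigoplus_j\begin{pmatrix}0&O_j\\O_j^\top&0\end{pmatrix}.
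\end{equation}
For these, $RT+TR=0$. The nonzero blocks of $W^\top FW$ are the left sides of
\eqref{eq:form} and their transposes, divided by $2\kappa$. Finally,
\begin{equation}\label{eq:J}
\tr W^\top JW=\sum_{a=1}^4\tr K_a-dn.
\end{equation}

\subsection{Perfect Strategies}

Given a perfect strategy, take
$K_a=\sum_\omega e_\omega e_\omega^\top\otimes I_r\otimes\Pi_a^{x(\omega)}$ and
$O_a=2K_a-I$. The $K_a$ are projections that sum to $I$ and commute with every member
of $\mathcal P$. For a rejected pair, $\|\Pi_a^x\Pi_b^y\|^2=\tr(\Pi_a^x\Pi_b^y)=0$.
So \eqref{eq:system} holds and \eqref{eq:J} vanishes. This proves part 1.

\subsection{Losing Dimensions}

Suppose that part 2 fails for every $\eta>0$. Then there is a sequence of games,
losing dimensions and isometries with
\[
\mathcal E(W)=o(N),\qquad\tr W^\top JW\ge-o(N).
\]
For square matrices, write $A\approx A'$ if $\|A-A'\|^2$, divided by the number of
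rows, tends to zero. All matrices below have bounded operator norm. Hence $\approx$
is preserved by sums and products, and it preserves normalized traces up to $o(1)$.

\emph{Step 1: Recovering the unknowns.}
Split $R$ into blocks along the eigenspaces of $T$. In $RT+TR$, the block for the
eigenvalues $\lambda,\lambda'$ is multiplied by $\lambda+\lambda'$. This factor is
zero if $\lambda'=-\lambda$, and otherwise has modulus at least $1/\kappa$. So, up to
$\approx$, the matrix $R$ has the form \eqref{eq:W} with contractions in place of the
$O_j$. Since $R^2=I$, polar decomposition lets us replace these contractions by
orthogonal matrices.

Both $\|W^\top FW\|$ and $\tr W^\top JW$ are functions of $WW^\top=(I+R)/2$. It
follows that all equations \eqref{eq:form}, and hence \eqref{eq:system}, hold with
$\approx$. By \eqref{eq:J}, $\sum_a\tr K_a\ge(1-o(1))dn$.

\emph{Step 2: An approximate measurement.}
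Let $\Pi_a=K_a^\top K_a=(2I+O_a+O_a^\top)/4$. Then $0\preceq\Pi_a\preceq I$ and
$\tr\Pi_a=\tr K_a$. Also $\Pi_a\Pi_b\approx0$ for $a\ne b$. Expanding the square gives
\[
\Bigl\|I-\sum_a\Pi_a\Bigr\|^2+\sum_a\tr(\Pi_a-\Pi_a^2)
=dn-\sum_a\tr\Pi_a+\sum_{a\ne b}\tr\Pi_a\Pi_b\le o(dn).
\]
All terms on the left are nonnegative. With \eqref{eq:system} this gives
\begin{equation}\label{eq:rel}
\Pi_a\Pi_b\approx\mathbf 1\{a=b\}\,\Pi_a,\qquad\sum_a\Pi_a\approx I,\qquad
\Pi_a\Lambda_{ab}\Pi_b\approx0.
\end{equation}
Moreover $\Pi_a\Xi\approx\Xi\Pi_a$ for all $\Xi\in\mathcal P$.

\emph{Step 3: One block for each question.}
Let the symmetric group act by conjugation on the second factor $\R^r$. By
Lemma~\ref{lem:kas}, we may replace $\Pi_a$ by its average under this action. That
average has the form $\Pi_a'\otimes(I_r-E)+\Pi_a''\otimes E$. Here $E$ projects the
second factor onto the constant vectors, and $\Pi_a',\Pi_a''$ act on the other two
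factors $\R^r\otimes\R^n$. Since $I_r-E$ has rank at least $r/2$, the matrices
$\Pi_a'$ satisfy \eqref{eq:rel} with $\Lambda_{ab}'$. They also commute approximately
with each $\pi_i'$.

Write $\Pi_a'(\omega,\omega')$ for the $n\times n$ blocks of $\Pi_a'$. We have
$\mathsf CE=E\mathsf C=E$, and $\|\mathsf C^\omega-\mathsf C^{\omega'}\|^2=2r$ for
$\omega\ne\omega'$. So the commutator of the averaged $\Pi_a$ with
$\sum_\omega e_\omega e_\omega^\top\otimes\mathsf C^\omega$ has squared norm
\[
2r\sum_{\omega\ne\omega'}\|\Pi_a'(\omega,\omega')\|^2.
\]
This is $o(r^2n)$, so we may delete the off-diagonal blocks of $\Pi_a'$.

For each question, apply Lemma~\ref{lem:kas} to the function
$\omega\mapsto\Pi_a'(\omega,\omega)$ on its ports, and sum over the questions. This
shows that we may replace each diagonal block by the average over the ports of the
same question. Now $\Pi_a'$ is block diagonal, and its block at $\omega$ depends only
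on $x(\omega)$. All these replacements preserve $0\preceq\Pi_a'\preceq I$.

\emph{Step 4: Rounding.}
The matrix $\Theta=\sum_aa\Pi_a'$ has its spectrum in $[0,10]$. Partition this
interval according to the nearest point of $\{1,2,3,4\}$, and let $\chi_a$ be the
indicator of the part that contains $a$. The projections
$\hat\Pi_a=\chi_a(\Theta)$ sum to $I$. They are block diagonal, with blocks that
depend only on the question. So they define an $n$-dimensional strategy.

By \eqref{eq:rel}, $q(\Theta)\approx\sum_aq(a)\Pi_a'$ for every fixed polynomial $q$.
Let $q_0(u)=\prod_a(u-a)$, and let $q_a$ be the Lagrange polynomial of the node $a$.
Then $q_0(\Theta)\approx0$ and $q_a(\Theta)\approx\Pi_a'$. On $[0,10]$, the function
$|\chi_a-q_a|$ is at most a constant times $|q_0|$. Hence $\hat\Pi_a\approx\Pi_a'$.
The loss of the strategy is therefore
\[
\frac2{rn}\sum_{a,b}\|\hat\Pi_a\Lambda_{ab}'\hat\Pi_b\|^2=o(1).
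\]
This contradicts the assumption that $n$ is losing.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:analog}}\label{app:analog}

In this appendix, the constants $c_1,c_2$ and those implied by $O(\cdot)$ depend only
on $\rho$. They do not depend on the game, on $n$, or on $\beta,\delta,\varepsilon$.
Centering the inputs leaves the information unchanged and does not increase the
energy, so we assume $\E\xi=0$. Define
\[
Q=G^{1/2}\,\E[\xi\xi^\top]\,G^{1/2},\qquad
\Delta=\E\bigl[\rho\,\xi_1^\top B\xi_1+\rho\,\xi_2^\top B\xi_2-2\xi_1^\top B\xi_2\bigr],\qquad
\varphi(u)=\frac2{\varepsilon^2}\bigl(\varepsilon u-\log(1+\varepsilon u)\bigr).
\]
We have $2I(\xi;Y^{\rm a})\le\log\det(I+\varepsilon Q)$ and
$\tr Q=\sum_k\E\,\xi_k^\top(A_k+\rho B)\xi_k-\Delta$. So the left side of
\eqref{eq:analog} is at most $\varepsilon^2\Psi/2$, where
\begin{equation}\label{eq:Psi}
\Psi=-\frac2\varepsilon\Delta+\frac12\sum_k\E\,\xi_k^\top M\xi_k-\tr\varphi(Q).
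\end{equation}

Put $f_0=w_1+w_2+w_3\delta^2\theta\ge1$. From \eqref{eq:I0}, \eqref{eq:p} and
$\log(1+u)\ge u-u^2/2$, we get $2I_0-2p\ge\varepsilon^2f_0/2$. It is therefore enough
to choose the parameters so that
\begin{equation}\label{eq:goal}
\Psi\le N\bigl(f_0-\tfrac14\beta\eta\delta^2\bigr).
\end{equation}
The lemma then holds with $g=\beta\eta\delta^2\varepsilon^2/8$. The right side of
\eqref{eq:goal} is positive, so we may assume $\Psi\ge0$.

\subsection{Reduction to a Common Linear Map}

Write $\xi_k=L_kU_k^N+\tilde\xi_k$, where $L_k\in\R^{2N\times N}$ and $\tilde\xi_k$ is
uncorrelated with $U_k^N$. The Hermite expansion of $\E[\tilde\xi_k|U_k^N]$ has only
terms of degree at least two. By Mehler's formula, conditional expectation from one
source block to the other multiplies the terms of degree $j$ by $\rho^j$. With the
Markov chain, this gives
\[
2\E\,\xi_1^\top B\xi_2\le2\rho\tr L_1^\top BL_2+\rho^2\sum_k\E\,\tilde\xi_k^\top B\tilde\xi_k.
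\]
Put $L=L_1$ and $\xi^L=(LU_1^N,LU_2^N)$. Since $B\succeq I/5$, there is $c_1>0$ with
\begin{equation}\label{eq:Delta}
\Delta\ge\rho\|B^{1/2}(L_1-L_2)\|^2+(\rho-\rho^2)\sum_k\E\,\tilde\xi_k^\top B\tilde\xi_k
\ge c_1\E|\xi-\xi^L|^2.
\end{equation}

Let $\psi(u)=u^2$ for $0\le u\le100$ and $\psi(u)=200u-10^4$ for $u>100$. This function
is convex and $200$-Lipschitz. Since $\varphi'(u)=2u/(1+\varepsilon u)$,
\[
\varphi(u)\ge\frac{\psi(u)}{1+100\varepsilon}\ge100u-5000.
\]
The matrix $Q$ has $4N$ rows, and $\tr Q\ge\frac14\E|\xi|^2$. So \eqref{eq:Psi} and
$\Psi\ge0$ give
\[
\frac2\varepsilon\Delta+20\,\E|\xi|^2\le20000N.
\]
By \eqref{eq:Delta}, it follows that $\E|\xi|^2=O(N)$ and
$\E|\xi-\xi^L|^2=O(\varepsilon N)$. By the Cauchy--Schwarz inequality, the covariances
of $\xi$ and $\xi^L$ differ by $O(\sqrt\varepsilon N)$ in trace norm.

By \eqref{eq:pm}, the matrix $Q$ formed from $\xi^L$ has the same nonzero eigenvalues
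as
\[
\Gamma(L)=\begin{pmatrix}(1+\rho)L^\top L&\delta\sqrt{1-\rho^2}\,L^\top TL\\[2pt]
\delta\sqrt{1-\rho^2}\,L^\top TL&\frac12(1-\rho)L^\top(I+\delta F)L\end{pmatrix}.
\]
By Lidskii's inequality \cite{Bha}, $\tr\psi(\cdot)$ is $200$-Lipschitz in trace norm.
Dropping the nonpositive first term of \eqref{eq:Psi}, we obtain
\begin{equation}\label{eq:lin}
\Psi\le\tr L^\top ML-\tr\psi(\Gamma(L))+O(\sqrt\varepsilon N).
\end{equation}

Next we remove the large singular values of $L$. Multiplying $L$ on the right by an
orthogonal matrix does not change \eqref{eq:lin}, so we may assume that its columns
are orthogonal. Let $L'$ be obtained by setting to zero every column $l$ with
$|l|^2>10$. Deleting the off-diagonal blocks of a positive semidefinite matrix cannot
increase the trace of a convex function of it \cite{Bha}. Since $\psi\ge0$, this gives
\[
\tr\psi(\Gamma(L))\ge\tr\psi(\Gamma(L'))+\sum_{|l|^2>10}\psi\bigl((1+\rho)|l|^2\bigr).
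\]
Each term of the last sum is at least $10|l|^2\ge l^\top Ml$. So \eqref{eq:lin} holds
with $L'$ in place of $L$, and we may assume $\|L\|_{\op}^2\le10$. Then
$\|\Gamma(L)\|_{\op}\le40$, so $\tr\psi(\Gamma(L))=\|\Gamma(L)\|^2$. Thus
\begin{equation}\label{eq:f}
\Psi\le f(L)+O(\sqrt\varepsilon N),\qquad f(L)=\tr L^\top ML-\|\Gamma(L)\|^2.
\end{equation}

\subsection{Reduction to an Isometry}

The matrix $M$ was chosen to complete two squares in $f$:
\begin{align*}
f(L)&=(w_1+w_2)N-w_1e_1^2-w_2e_2^2+\delta^2f_1(L),\\
e_1&=\|L^\top L-I\|,\qquad e_2=\|L^\top(I+\delta F)L-I\|,\\
f_1(L)&=w_3\bigl(\tr L^\top T^2L-\|L^\top TL\|^2\bigr)+\beta\tr L^\top JL.
\end{align*}
Replace all $N$ singular values of $L$ by one, and call the resulting isometry $W$.
Since $|u-1|\le|u^2-1|$ for $u\ge0$, we have $\|L-W\|\le e_1$. Both $L$ and $W$ have
bounded operator norm, so
\[
\delta\|W^\top FW\|\le e_2+O(e_1),\qquad|f_1(L)-f_1(W)|=O(e_1\sqrt N).
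\]
The first estimate gives a rational $c_2\in(0,w_3/8]$ with
$\frac12w_1e_1^2+w_2e_2^2\ge c_2\delta^2\|W^\top FW\|^2$. The second gives
$\delta^2f_1(L)\le\delta^2f_1(W)+\frac12w_1e_1^2+O(\delta^4N)$. Evaluating $f_1(W)$ by
\eqref{eq:anti}, we conclude that
\[
f(L)\le Nf_0+\delta^2\bigl[\beta\tr W^\top JW-c_2\mathcal E(W)\bigr]+O(\delta^4N).
\]

Take $\beta=c_2\eta/2$. If $\mathcal E(W)>\eta N$, the bracket is at most
$\beta N-c_2\eta N=-\beta N$. If $\mathcal E(W)\le\eta N$, it is at most
$-\beta\eta N$ by Lemma~\ref{lem:matrix}, part 2. In both cases, \eqref{eq:f} gives
\[
\Psi\le N\bigl(f_0-\beta\eta\delta^2+O(\delta^4)+O(\sqrt\varepsilon)\bigr).
\]
Choosing first $\delta$ and then $\varepsilon$ to be small enough rationals proves
\eqref{eq:goal}.\hfill$\blacksquare$

\end{document}
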